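# Possibilistic Conditioning and Belief Independence: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsia axiomatized the family of conditioning rules known as confidence transfer, proved that Dempster's rule supports belief independence, and left open whether it is the only member of the family that does. We determine all the members that do, under any one of four regularity conditions, the simplest being monotonicity on propositions with two worlds. No functional form is assumed. The rules in question are exactly those given by $\Pi(\alpha\wedge\beta)=T(\Pi(\alpha),\Pi(\beta\mid\alpha))$, where $T$ is a symmetric, strictly increasing quasi-copula. Since $T$ need not be associative, such a rule need not be Dempster's rule on any scale. Regularity cannot be omitted: there is a rule that yields a unique independent joint possibility for all marginals and yet agrees almost everywhere with the minimum rule. We then determine exactly which causal nets force $T$ to be associative, and give a symmetry condition under which Dempster's rule is unique after all.

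## 1 INTRODUCTION

Possibility theory [Zadeh 78] describes a state of belief by grading worlds. Let $\Theta$ be a *frame*, that is, a finite non-empty set of worlds. Propositions are subsets of $\Theta$, and we write $\wedge$, $\top$ and $\bot$ for intersection, $\Theta$ and $\varnothing$. A *possibility distribution* is a function $\pi:\Theta\to[0,1]$ with maximum 1. It induces the *possibility measure* $\Pi(\alpha)=\max\{\pi(\omega):\omega\in\alpha\}$, with $\Pi(\bot)=0$.

When $\alpha$ is learned, the worlds outside $\alpha$ are discarded and the others must be renormalized. Starting from the expectation-based inference of Gärdenfors and Makinson [94], Hsia [94] axiomatized a general scheme for doing this, called *confidence transfer*. It includes the minimum rule [Dubois and Prade 86], Yager's rule [Yager 87] and Dempster's rule. He then asked which instances support *belief independence*: given two marginals, is there a joint possibility under which learning about either variable leaves the other unchanged? His Theorem 3.1 says that under Dempster's rule there is exactly one, the product. The other two rules fail. Whether Dempster's rule is the only instance that passes was left as an open problem.

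In this paper, we replace Hsia's theorem about one rule by a characterization of the rules for which such a theorem holds. Under mild regularity, independence forces the equation

$$\Pi(\alpha\wedge\beta)=T(\Pi(\alpha),\Pi(\beta\mid\alpha)), \tag{I}$$

and we identify precisely the operations $T$ that occur (Theorem 3.1). Without regularity, even existence and uniqueness of the joint possibility do not force (I) (Theorem 3.7).

Equation (I) goes back to Hisdal [78], and much later work takes it as the starting point. The closest is that of Fonck [94]. She defines conditioning from a continuous conjunction, and studies independence for the minimum and for the Łukasiewicz-like and product-like t-norms. She does not discuss confidence transfer, but those of her product-like rules that obey Hsia's axioms already show that Dempster's rule is not literally unique. We claim no novelty for those examples, all of which are rescalings of Dempster's rule. The t-norm approach was developed further by de Cooman [97], De Baets, Tsiporkova and Mesiar [99] and Vejnarová [00]. Halpern [01] postulates a chain rule like (I) for general plausibility measures and obtains sufficient conditions for using causal nets. Here, by contrast, (I) is a conclusion, and $T$ need not be a t-norm.

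Other authors select rules by other criteria. Walley and de Cooman [99] use behavioural coherence. Benferhat and Kreinovich [16] obtain the minimum rule from axioms that include an invariance requirement. Houssineau and Chérief-Abdellatif [26] derive a product update from information conservation and from coherence axioms. None of these works classifies the rules that pass Hsia's test.

Section 2 recalls confidence transfer and introduces the rules that appear in the classification. Section 3 proves the classification and shows that regularity is needed. Section 4 treats causal nets and isolates Dempster's rule. Section 5 states what remains open.

## 2 CONFIDENCE TRANSFER BY QUASI-COPULAS

A conditioning rule assigns a set function $\Pi(.\mid\alpha)$ to every frame, every distribution $\pi$ on it, and every $\alpha$ with $\Pi(\alpha)>0$. Written in terms of possibilities, Hsia's first two axioms are as follows.

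(**D1**) $\Pi(.\mid\alpha)$ is a possibility measure.

(**D2**) If $\Pi(\alpha\wedge\beta)\ge\Pi(\alpha\wedge\gamma)$, then $\Pi(\beta\mid\alpha)-\Pi(\gamma\mid\alpha)\ge\Pi(\alpha\wedge\beta)-\Pi(\alpha\wedge\gamma)$.

His third axiom, $\Pi(\beta\mid\alpha)\le\Pi(\beta)+1-\Pi(\alpha)$, follows by applying (D2) to $\top$ and $\beta$. From now on, a *rule* is a conditioning rule that satisfies (D1) and (D2). For every rule,

$$\Pi(\beta\mid\alpha)=\Pi(\gamma\mid\alpha)\quad\text{iff}\quad\Pi(\alpha\wedge\beta)=\Pi(\alpha\wedge\gamma). \tag{II}$$

Call the positive values $x_1<\dots<x_n$ of $\pi$ on $\alpha$ the *levels* of $\alpha$. The axioms say exactly that impossible worlds and worlds outside $\alpha$ receive 0, and that level $x_i$ is raised to $x_i+c_1+\dots+c_i$, where the $c_i$ are non-negative and sum to $1-\Pi(\alpha)$. This is the algorithm of confidence transfer [Hsia 94, Theorem 2.2]. (As printed there, the algorithm can also raise impossible worlds inside $\alpha$. This is excluded by (II), and we follow the axioms.) In particular, nothing inside $\alpha$ changes when $\Pi(\alpha)=1$. The minimum rule puts all of $1-\Pi(\alpha)$ into $c_n$, Yager's rule puts it into $c_1$, and Dempster's rule sends $x_i$ to $x_i/x_n$.

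A rule is *level-based* if the $c_i$ depend only on the level set $S=\{x_1,\dots,x_n\}$. We then write $N_S(x_i)$ for the new value of $x_i$. The dependence on $S$ may be arbitrary. The behaviour of such a rule on propositions with two worlds is recorded by

$$F(s,b)=N_{\{s,b\}}(s)\quad(0<s\le b\le1),\qquad F(0,b)=0.$$

We call $T:[0,1]^2\to[0,1]$ *admissible* if it satisfies three conditions.

(**T1**) $T(a,b)=T(b,a)$.

(**T2**) $T(a,0)=0$ and $T(a,1)=a$.

(**T3**) $0<T(a,b')-T(a,b)\le b'-b$ whenever $a>0$ and $b<b'$.

These are the symmetric quasi-copulas [Genest et al. 99] that are strictly increasing on $(0,1]^2$. For $a>0$, the map $T(a,.)$ is an increasing bijection from $[0,1]$ onto $[0,a]$. So (I) defines $\Pi(\beta\mid\alpha)$ uniquely, and we call the result the *$T$-rule*. Different operations give different rules.

**Lemma 2.1.** The $T$-rule is a level-based rule. Under it, $\Pi(\beta\mid\alpha)=F(\Pi(\alpha\wedge\beta),\Pi(\alpha))$, where $F(s,a)$ is increasing in $s$ and uniformly continuous on $\{a\ge\eta\}$ for each $\eta>0$.

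**Proof:** The inverse of $T(a,.)$ sends 0 to 0 and $a$ to 1, preserves maxima, and does not shrink differences. This gives (D1) and (D2), and $F(.,a)$ is that inverse. The map $(a,b)\mapsto(T(a,b),a)$ is a continuous injection on the compact set $[\eta,1]\times[0,1]$, so its inverse is uniformly continuous. □

The product gives Dempster's rule. More generally, let $w$ be differentiable with $|w(x)|\le x(1-x)$ and $|w'|\le1$. Then

$$T(a,b)=ab+w(a)w(b) \tag{III}$$

is admissible, because its derivative in $b$ lies between $a^2$ and $2a-a^2$. The choice $w(x)=x(1-x)$ gives a Farlie–Gumbel–Morgenstern copula, for which

$$T(T(\tfrac12,\tfrac12),\tfrac14)=\tfrac{1940}{16384}\ne\tfrac{1991}{16384}=T(\tfrac12,T(\tfrac12,\tfrac14)).$$

Since this $T$ is not associative, no change of scale turns its rule into Dempster's.

Let us see how much of confidence transfer the $T$-rules cover. Fix $\pi$ and $\alpha$ with $0<a=\Pi(\alpha)<1$. Every $T$-rule has $c_1>0$, since $T(a,y)<T(1,y)=y$ for $y>0$.

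Conversely, let $c_1,\dots,c_n$ be given with $c_1>0$. Let $h$ be the piecewise linear function through $(0,0)$ and the points $(x_i+c_1+\dots+c_i,\ x_i)$. We need an admissible $T$ with $T(a,.)=h$. We use a patchwork of the kind studied by Durante et al. [07] for copulas with given sections, and check that it is strictly increasing.

The function $h$ is strictly increasing with $h(1)=a$. The function $k(y)=y-h(y)$ is non-decreasing, and positive for $y>0$. Put

$$h_1(y)=h(\min(y,a)),\quad h_2=h-h_1,\quad k_1(y)=k(\min(y,a)),\quad k_2=k-k_1.$$

These four functions are non-decreasing, vanish at 0, and sum to the identity. Also $h_2(1)=k_1(1)=a-h(a)>0$. Define

$$T(x,y)=\frac{h_1(x)h_1(y)}{h_1(1)}+\frac{k_1(x)h_2(y)+h_2(x)k_1(y)}{a-h(a)}+\frac{k_2(x)k_2(y)}{k_2(1)},$$

omitting the last term if $k_2(1)=0$. Then (T1) and (T2) hold. For fixed $x>0$, $T(x,.)$ is a combination of the four functions with coefficients in $[0,1]$, and the coefficients of $h_1$ and $h_2$ are positive. This gives (T3). Finally, $h_2(a)=k_2(a)=0$ gives $T(a,.)=h_1+h_2=h$. We have proved the following.

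**Theorem 2.2. (The reach of $T$-rules)**

Let $0<\Pi(\alpha)<1$. An outcome of confidence transfer from $\Pi$ and $\alpha$ is produced by some $T$-rule if and only if $c_1>0$.

## 3 BELIEF INDEPENDENCE AND THE RULES THAT SUPPORT IT

Let $p$ and $q$ be distributions on frames $X$ and $Y$, with measures $\Pi_p$ and $\Pi_q$. We identify $A\subseteq X$ with $A\times Y$, and $B\subseteq Y$ with $X\times B$. A *solution* for $p$ and $q$ is a distribution $\pi$ on $X\times Y$ with marginals $p$ and $q$ such that

$$\Pi(A\mid B)=\Pi_p(A)\quad\text{and}\quad\Pi(B\mid A)=\Pi_q(B)$$

for all $A\subseteq X$ and $B\subseteq Y$, whenever the left-hand side is defined. These are the constraints of Hsia's Theorem 3.1. A rule *supports belief independence* if every pair of marginals has a solution.

We consider four regularity conditions. Any one of them will suffice.

(**R1**) The rule is level-based, and $F(s,b)$ is non-decreasing in $s$.

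(**R2**) The rule is level-based, $F$ is continuous, and two marginals on two-element frames never have more than one solution.

(**R3**) The rule is level-based and uniformly continuous. That is, for all $\varepsilon,\eta>0$ there is a $\delta>0$ such that, on every frame, $\max|\pi-\pi'|\le\delta$ and $\Pi(\alpha),\Pi'(\alpha)\ge\eta$ imply $\max|\pi(.\mid\alpha)-\pi'(.\mid\alpha)|\le\varepsilon$.

(**R4**) Every pair of marginals has a *conservative* solution. That is, $\Pi(A'\mid A)=\Pi_p(A'\mid A)$ for all $A,A'\subseteq X$ with $\Pi_p(A)>0$, and likewise for $Y$.

(R1) involves no continuity and concerns only propositions with two worlds. It holds for every specific rule that Hsia considers. (R4) says that adjoining an independent variable does not disturb existing conditional beliefs. It allows the rule to depend on the whole of $\pi$ and on the frame.

**Theorem 3.1. (Classification of the rules that support belief independence)**

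The following are equivalent for a rule of confidence transfer.

(1) It supports belief independence and satisfies at least one of (R1) - (R4).

(2) It is the $T$-rule for an admissible $T$.

In that case it satisfies all of (R1) - (R4), and any two marginals have exactly one solution, namely $\pi(x,y)=T(p(x),q(y))$.

Hsia's theorem is the implication from (2) to the last statement, in the case $T(a,b)=ab$. We begin with this direction.

**Lemma 3.2.** Under a $T$-rule, $T(p(x),q(y))$ is the unique solution, and (R1) - (R4) hold.

**Proof:** If $p(x)>0$, then (I) forces $\pi(x,y)=T(p(x),q(y))$. If $p(x)=0$, both sides vanish. Conversely, this $\pi$ has $\Pi(A\wedge B)=T(\Pi_p(A),\Pi_q(B))$ by monotonicity. So it has the right marginals by (T2), and it is a solution by (I) and (T1). The four conditions now follow from Lemma 2.1. □

For the converse, **we assume in Lemmas 3.3 - 3.6 that the rule supports belief independence.**

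A *scale* is a finite subset of $(0,1]$ that contains 1 and at least one other number. We regard it as a frame in which each number is its own possibility. A solution $\pi$ for scales $P$ and $Q$ is a matrix with rows $a\in P$ and columns $b\in Q$. Conditioning on row $a$ gives the cell $(a,b)$ the possibility $b$. So by (D2), for $b<b'$ in $Q$,

$$\pi(a,1)=a,\qquad 0<\pi(a,b)\le b,\qquad 0<\pi(a,b')-\pi(a,b)\le b'-b. \tag{IV}$$

The same holds along columns. Call a cell *inner* if $a,b<1$. In an inner cell, (IV) gives $a+b-1\le\pi(a,b)<\min(a,b)$. For a level-based rule we also have

$$F(\pi(a,b),b)=a\ \text{ if }P=\{1,a\},\qquad F(\pi(a,b),a)=b\ \text{ if }Q=\{1,b\}. \tag{V}$$

Call a level-based rule *cancellative* if $F(.,b)$ is injective on $(0,b)$ for every $b<1$.

**Lemma 3.3.** A cancellative rule is a $T$-rule.

**Proof:** Let $a,b\in(0,1)$, and let $s$ be the inner entry of a solution for $\{1,a\}$ and $\{1,b\}$. By (V), $F(s,b)=a$ and $F(s,a)=b$. The first equation determines $s$, and we call this number $T(a,b)$. The second equation then gives (T1). Extend $T$ to the boundary by (T1) and (T2).

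Fix $a\in(0,1)$ and any scale $Q$, and take a solution for $\{1,a\}$ and $Q$. By (V) and cancellation, its row $a$ consists of the numbers $T(a,b)$. Since $Q$ is arbitrary, (IV) gives (T3). Conditioning on that row gives

$$N_S(T(a,b))=b\quad\text{for all }b\in Q,\qquad\text{where }S=\{T(a,b):b\in Q\}.$$

Now $T(a,.)$ maps $(0,1]$ onto $(0,a]$. So every level set with maximum $a$ and at least two elements is such an $S$, and on it the rule agrees with the $T$-rule. On singletons, and on level sets with maximum 1, all rules agree. □

It remains to derive cancellation from each regularity condition.

**Lemma 3.4.** (R1) implies that the rule is cancellative.

**Proof:** By (II), $F(.,b)$ maps $(0,b)$ into $(0,1)$. For $a,b\in(0,1)$, let

$$I(a,b)=\{s\in(0,b):F(s,b)=a\}.$$

This is an interval by (R1), and $I(a,b)\cap I(b,a)\ne\varnothing$ by (V). Call $(a,b)$ *flat* if $I(a,b)$ has more than one point. We must show that no pair is flat. For fixed $b$ the intervals $I(a,b)$ are disjoint, so $(a,b)$ is flat for only countably many $a$.

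We claim that if $(a,b)$ is flat, then $(b,a')$ is flat for all $a'$ in some non-empty open interval. Suppose not, and take $s<s'$ in $I(a,b)$. Then there are $a_1<a<a_2$ in $(0,1)$, with $a_2-a_1<s'-s$, such that neither $(b,a_1)$ nor $(b,a_2)$ is flat. Let $t_i$ be the only point of $I(b,a_i)$. It also lies in $I(a_i,b)$, so (R1) gives $t_1<s<s'<t_2$. Take a solution $\pi$ for $\{1,a_1,a_2\}$ and $\{1,b\}$. By (V), $\pi(a_i,b)=t_i$. Then (IV), applied to column $b$, gives $t_2-t_1\le a_2-a_1<s'-s$. This contradiction proves the claim.

Now suppose that some $(a,b)$ is flat. By the claim, $(b,a')$ is flat for uncountably many $a'$. Applying the claim to each of these pairs, we find a rational $r(a')$ such that $(a',r(a'))$ is flat. Some rational $r$ occurs uncountably often, which contradicts the countability noted above. □

**Lemma 3.5.** Each of (R2) and (R3) implies that the rule is cancellative.

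**Proof:** Fix $b\in(0,1)$. It is enough to find a continuous function $t$ on $(0,1)$ with

$$F(t(a),b)=a\quad\text{and}\quad\max(0,a+b-1)\le t(a)\le\min(a,b).$$

Such a $t$ tends to 0 and to $b$ at the two ends, so it takes every value in $(0,b)$. The equation then shows that $F(.,b)$ is injective there.

Assume (R2). Let $t(a)$ be the inner entry of the unique solution for $\{1,a\}$ and $\{1,b\}$. Only continuity needs proof. Suppose that $a_k\to a\in(0,1)$ and $t(a_k)\to s$. By (V) and the continuity of $F$, we have $F(s,b)=a$ and $F(s,a)=b$. These equations make $s$ the inner entry of a solution, since all the other constraints condition on propositions of possibility 1. So $s=t(a)$. As $t$ is bounded, it is continuous.

Assume (R3). Let $Q_k=\{b\}\cup\{1/k,2/k,\dots,1\}$, and fix $a\in(0,1)$. Call $u$ a *$k$-value* if $u=\pi(a,b)$ in some solution for some scale $P\ni a$ and $Q_k$. By (IV), row $a$ of that solution has maximum $a$ and comes within $1/k$ of every point of $[0,a]$.

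Given $\varepsilon$, take $\delta\le\varepsilon$ from (R3) with $\eta=a$. Let $k,l\ge1/\delta$. Let $u$ be a $k$-value and $u'$ an $l$-value, and let $S$ and $S'$ be the sets of entries of their rows. Form a frame from

$$\alpha=\{(x,x')\in S\times S':|x-x'|\le\delta\}$$

and one further world of possibility 1. The two coordinates define distributions at distance at most $\delta$, whose level sets on $\alpha$ are $S$ and $S'$. Choose $v\in S'$ with $|u-v|\le\delta$. Then $|N_{S'}(v)-N_S(u)|\le\varepsilon$. Since $N_S(u)=b=N_{S'}(u')$, (D2) gives $|v-u'|\le\varepsilon$. Hence $|u-u'|\le2\varepsilon$.

So the $k$-values converge, however they are chosen, to a number $t(a)$, and this number obeys the required bounds. Take $P=\{1,a\}$. Since (R3) makes $F(.,b)$ continuous on $[0,b]$, (V) gives $F(t(a),b)=a$. Take $P=\{1,a,a'\}$. Then (IV), applied to column $b$, gives $|t(a)-t(a')|\le|a-a'|$. □

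The last case uses an independent proposition as a measuring rod, much as auxiliary experiments are used in subjective probability [DeGroot 70].

**Lemma 3.6.** (R4) implies that the rule is level-based and cancellative.

**Proof:** First consider one distribution $p$, and propositions $C\subseteq A$ and $C'\subseteq A'$ with $\Pi_p(A)=\Pi_p(A')>0$ and $\Pi_p(C)=\Pi_p(C')$. We show that $\Pi_p(C'\mid A')$ equals $u=\Pi_p(C\mid A)$. If $u=0$, this follows from (II).

Otherwise, let $q$ be a distribution on two worlds with values 1 and $u$, and let $\gamma$ consist of the second world. Take a conservative solution for $p$ and $q$. Then $\Pi(\gamma\mid A)=u=\Pi(C\mid A)$ and $\Pi(A\mid\gamma)=\Pi(A'\mid\gamma)$. Applying (II) to both equalities, we get

$$\Pi(\gamma\wedge A')=\Pi(\gamma\wedge A)=\Pi(C)=\Pi(C').$$

By (II) again, $\Pi_p(C'\mid A')=\Pi(C'\mid A')=\Pi(\gamma\mid A')=u$.

The same conclusion holds if $A,C$ and $A',C'$ belong to two different distributions: apply what we have just proved to a conservative solution for the two. So $\Pi(\beta\mid\alpha)=\Pi(\alpha\wedge\beta\mid\alpha)$ is one fixed function of $\Pi(\alpha\wedge\beta)$ and $\Pi(\alpha)$. The rule is therefore level-based, and that function is $F$. Applying (II) to a proposition with levels $s<s'<b$ gives $F(s,b)\ne F(s',b)$. □

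Lemmas 3.2 - 3.6 together prove Theorem 3.1.

One might hope to do without regularity by demanding, as in Hsia's theorem, that every solution be unique. This fails badly. Below, "almost every" refers to Lebesgue measure on the level sets of each size $n$, viewed as points of $\mathbb R^n$.

**Theorem 3.7. (Regularity cannot be omitted)**

There is a level-based rule under which every pair of marginals has exactly one solution, and which agrees with the minimum rule on almost every level set. By Theorem 2.2, it is not a $T$-rule.

**Proof:** It suffices to treat scales. Indeed, by (II), an entry $\pi(x,y)$ of a solution depends only on $p(x)$ and $q(y)$, and vanishes exactly when one of them does. Repeating rows or columns, or adding zero ones, changes no level set. And if $p$ or $q$ takes only the values 0 and 1, then $\min(p(x),q(y))$ is the unique solution under every rule.

*The matrices.* Let $K$ be a null set that has continuum many points in every non-empty open interval, such as the union of the rational translates of the Cantor set. Using the axiom of choice, well-order the unordered pairs $\{P,Q\}$ of scales, with $P=Q$ allowed, so that each has fewer than continuum many predecessors.

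At stage $\{P,Q\}$ we choose a matrix $M$ with $M(a,1)=a$ and $M(1,b)=b$. If one scale is $\{1,a\}$ and $a$ belongs to the other, we call the cell $(a,a)$ *exceptional* and put $M(a,a)=a^2$. All other inner entries are *fresh*, which means the following:

- They lie in $K$.
- They are pairwise distinct, except that $M$ is symmetric when $P=Q$.
- They differ from the members of $P\cup Q$, from the squares of these members, and from all entries of earlier matrices.

Fewer than continuum many numbers are forbidden, so $M(a,b)$ can be taken arbitrarily close to $ab$. We take it so close that, along every row $a<1$, both $M(a,b)$ and $b-M(a,b)$ are positive and strictly increasing in $b$, and similarly along columns.

*The rule.* A *line* is a row or column with index less than 1. Its index is its largest entry. A *block* is a non-empty set of parallel lines. Consider a block of rows with largest index $a$ and set of entries $S$. For $x\in S$, put

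$$N_S(x)=x+b-M(a,b),$$

where $b$ is the largest member of $Q$ with $M(a,b)\le x$. If there is no such $b$, put $N_S(x)=x$. Treat blocks of columns in the same way, and use the minimum rule on all remaining level sets.

Since $N_S(x)-x$ is non-negative and non-decreasing, and $N_S(a)=1$, this is a confidence transfer. It satisfies $N_S(M(a,b))=b$ for all $b$, which is exactly what independence requires of the block. If the block has several lines, then $N_S$ fixes $\min S$.

*Consistency.* We check that no set $S$ receives conflicting requirements. Call a line *plain* if its set of entries has the form $\{c,c^2\}$. A block without fresh entries is a plain line, and always receives the map $c^2\mapsto c$, $c\mapsto1$. The set of entries of any other block is not of this form, and differs from all sets of earlier stages. So we need only compare blocks of one stage.

Suppose that there is no exceptional cell. Then the entries of a block that are not fresh are its indices. Two different blocks with the same entries must therefore be the rows $J$ and the columns $J$, for one set $J$. If $P=Q$, they receive the same map. If $P\ne Q$, the fresh entries identify their cells, so $J\times(Q\setminus\{1\})=(P\setminus\{1\})\times J$, which is impossible.

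Suppose that there is an exceptional cell, say $P=\{1,a\}\subseteq Q$. If $Q=P$, both lines are plain. Otherwise, a block of columns is determined by its set $S$: the fresh entries identify the columns other than $a$, and column $a$ is present iff $a\in S$. The single row has the same set as a block of columns only if $Q=\{1,a,a^2\}$ and the block contains both columns. In that case we use the map of the row. It sends $a^2$ to $a$ and $a$ to 1, which is all that the block of columns requires.

The rule is thus well defined. Each $M$ is a solution, since the constraints not covered by blocks condition on propositions of possibility 1. Every level set that we have altered meets $K$ or has the form $\{c,c^2\}$, so these sets are null in each dimension.

*Uniqueness.* Let $\pi$ be any solution for $P$ and $Q$. The *image* of a line with entries $S$ is $N_S(S)$; it is $Q$ for a row and $P$ for a column. By (IV), the rule strictly raises the lowest entry of every line of $\pi$. Neither the minimum rule nor the map of a block with several lines does so. Hence every line of $\pi$ is a line of one of our matrices, with the same entries, index and image. Such a line, with index $c$, is plain exactly when its image is $\{1,c\}$.

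If all lines of $\pi$ are plain, then $P=Q=\{1,c\}$ and $\pi$ is the chosen matrix. Otherwise, each non-plain line of $\pi$ comes from exactly one stage. Let $M$ be the matrix of the latest of these stages. Since its fresh entries occur in no earlier matrix, we have:

(∗) A non-plain line of $\pi$ that contains a fresh entry of $M$ is a line of $M$.

Transposing $\pi$ if necessary, let row $a$ of $\pi$ be a non-plain line of $M$. Then $Q\setminus\{1,a\}$ is not empty. For each $b$ in this set, $\pi(a,b)$ is an off-diagonal inner entry of $M$, and so is fresh. Column $b$ of $\pi$ is not plain, because its image contains $a$. By (∗), it is a line of $M$.

These two lines of $M$ have different indices and share a fresh entry. So either they cross in $M$, or the two scales of $M$ coincide. In both cases their images $Q$ and $P$ are the scales of $M$, and $M$ is the matrix chosen for $\{P,Q\}$.

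A line of $M$ is determined by its index and image. So $\pi=M$ on row $a$ and on all columns $b\ne a$. If $a\notin Q$ or $P=\{1,a\}$, this covers all inner cells. Otherwise both scales have at least three elements, so no line is plain and no cell is exceptional. Every row with index less than 1 then has a fresh entry of $M$ in a column $b\notin\{1,a\}$, and (∗) gives $\pi=M$. □

## 4 POSSIBILISTIC PROPAGATION AND DEMPSTER'S RULE

Hsia goes on to use Dempster's rule for modular specification with causal nets [Pearl 88]. We now ask which $T$-rules can be used on a given net.

Let $G$ be a directed acyclic graph whose nodes are variables. A *specification* chooses a finite domain for each node $v$ and, for each configuration of the parents of $v$, a distribution $t_v$ on that domain. We regard $t_v$ as a function of the full configuration $x$. A joint distribution *realizes* the specification if, for each $v$, conditioning on any possible configuration of the non-descendants of $v$ (excluding $v$) gives $v$ the distribution $t_v$. A rule *supports* $G$ if every specification is realized.

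Call $G$ *serial* if, in every topological order $v_1,\dots,v_n$, the node $v_i$ is a parent of $v_{i+1}$ for $2\le i<n$. Chains, complete graphs, graphs with two nodes, and the collider $X\to Z\leftarrow Y$ are serial. The fork $X\leftarrow Z\to Y$, the graph with three isolated nodes, and the alarm net used by Hsia are not.

The proof below compares topological orders. Lauritzen and Zwiernik [26] study such order-invariance for networks of density operators, and the derivation of associativity from consistency goes back to Cox [46].

**Theorem 4.1. (The causal nets that force associativity)**

Let $T$ be admissible. If $G$ is serial, the $T$-rule supports $G$. If $G$ is not serial, the $T$-rule supports $G$ if and only if

$$T(a,b)=\varphi^{-1}(\varphi(a)+\varphi(b))\qquad(a,b>0) \tag{VI}$$

for a convex decreasing bijection $\varphi:(0,1]\to[0,\infty)$. Every such $\varphi$ gives an admissible $T$. A specification never has more than one realization.

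**Proof:** By (I), $\pi$ is a realization iff, for each $v$ with set of non-descendants $U$,

$$\Pi(x_{U\cup\{v\}})=T(\Pi(x_U),t_v(x)). \tag{VII}$$

For a topological order $\sigma=(v_1,\dots,v_n)$, put

$$\pi_\sigma=T(\cdots T(T(t_{v_1},t_{v_2}),t_{v_3})\cdots,t_{v_n}).$$

The predecessors of $v$ in $\sigma$ are non-descendants of $v$ and include its parents. Maximizing (VII) over the other non-descendants shows that it also holds with $U$ the set of predecessors. So a realization equals $\pi_\sigma$ for every $\sigma$, and is unique.

Conversely, each $t_v$ has maximum 1 over the values of $v$. So the marginal of $\pi_\sigma$ on the first $i$ nodes is the same expression stopped at $t_{v_i}$. Each $v$ has a topological order in which its predecessors are exactly its non-descendants. So if all the $\pi_\sigma$ coincide, they satisfy (VII). Thus the rule supports $G$ iff $\pi_\sigma$ never depends on $\sigma$.

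Let $G$ be serial. Then $v_2\to\dots\to v_n$ is a path, so another order can only move $v_1$. Having no parents, $v_1$ cannot stand in third place or later. Hence two orders differ at most by an exchange of the first two nodes, and (T1) shows that the rule supports $G$.

Let $G$ not be serial. Then in some order two nodes $v_i,v_{i+1}$ with $i\ge2$ can be exchanged. Take binary variables and tables that ignore the parents, with $t_v(0)=1$. Let $t_v(1)$ be $b$, $a$, $c$ at $v_1$, $v_i$, $v_{i+1}$ respectively, and 1 elsewhere. At the configuration $(1,\dots,1)$, the two orders give $T(T(a,b),c)$ and $T(a,T(b,c))$, by (T1). So support of $G$ requires associativity. Associativity and (T1) clearly suffice.

The passage from associativity to (VI) is classical. By the representation theorem for strict t-norms [Aczél 49; Schweizer and Sklar 83], a continuous, symmetric, associative operation on $[0,1]$ with identity 1 that is strictly increasing on $(0,1]^2$ has the form (VI) for some decreasing bijection $\varphi:(0,1]\to[0,\infty)$. Put $g=\varphi^{-1}$. The only condition of admissibility that (VI) does not guarantee is the upper bound in (T3), which reads

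$$g(u+z)-g(u'+z)\le g(u)-g(u')\qquad(0\le u<u',\ z\ge0).$$

This holds if $g$ is convex. With $u'=u+z$, it implies that the continuous function $g$ is midpoint convex, and so convex. Finally, $g$ is convex iff $\varphi$ is. □

For the rules (VI), propagation needs no new algorithm. Put $\psi=e^{-\varphi}$ and $\psi(0)=0$. Then $\psi$ preserves maxima, $\psi(\pi)=\prod_v\psi(t_v)$, and $\psi(\Pi(\beta\mid\alpha))=\psi(\Pi(\alpha\wedge\beta))/\psi(\Pi(\alpha))$. So one applies $\psi$ to the tables, runs the local computation of Shenoy [92] as Hsia does, and applies $\psi^{-1}$ to the result.

What then distinguishes Dempster's rule itself? For levels $x_1<\dots<x_n$, put $m_i=x_i-x_{i-1}$, with $x_0=0$. These are the masses of the focal elements that survive conditioning, and $c_i$ is the share of the discarded mass that is added to $m_i$. Call a level-based rule *impartial on $n$ levels* if permuting $m_1,\dots,m_n$ always permutes $c_1,\dots,c_n$ in the same way. Sharing in proportion to any fixed positive function of the masses is impartial. The minimum rule and Yager's rule are not.

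**Theorem 4.2. (Uniqueness of Dempster's rule)**

Suppose that a rule supports belief independence and satisfies one of (R1) - (R4). The following are equivalent.

(1) It is Dempster's rule.

(2) It is impartial on three levels.

(3) It is impartial on two levels and supports some graph that is not serial.

Neither half of (3) suffices alone.

**Proof:** Dempster's rule shares in proportion to the masses, and has the form (VI) with $\varphi=-\log$. So (1) implies (2) and (3). For the converses, the rule is a $T$-rule by Theorem 3.1. Let $f$ be the inverse of $T(a,.)$, where $a=x_n$. Then $m_i+c_i=f(x_i)-f(x_{i-1})$.

Assume (2). Exchanging the first two of the masses $(u,v,a-u-v)$ gives $f(u+v)-f(u)=f(v)$ whenever $u,v>0$ and $u+v<a$. Since $f$ is continuous and $f(a)=1$, it follows that $f(x)=x/a$.

Impartiality on two levels says that $f(u)+f(a-u)=1$, or equivalently

$$T(a,1-b)=a-T(a,b). \tag{VIII}$$

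Associative copulas with symmetries of this kind were determined by Klement, Mesiar and Pap [02]; the case we need has a short direct proof. Assume (3), so that $T$ is associative by Theorem 4.1. Let $D$ be the set of those $b$ for which $T(a,b)=ab$ for all $a$. It is closed and contains 0 and 1. By (VIII), it contains $1/2$ and is invariant under $b\mapsto1-b$. It is also closed under products, since for $b,b'\in D$,

$$T(a,bb')=T(a,T(b,b'))=T(T(a,b),b')=abb'.$$

So with $b$ it contains $b/2$ and $1-b/2$. It therefore contains all dyadic rationals in $[0,1]$, and $D=[0,1]$.

Finally, (III) with $w(x)=x(1-x)(1-2x)$ satisfies (VIII), and (VI) with $\varphi(x)=1/x-1$ supports every graph. Neither is the product. □

## 5 CONCLUSION

We have answered Hsia's question by classifying the rules that pass his test. Under any of (R1) - (R4), they are the rules defined by symmetric, strictly increasing quasi-copulas. Belief independence is thus strong enough to produce Hisdal's equation (I). Yet it says very little about a single update, since every outcome of confidence transfer with $c_1>0$ still occurs.

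The further properties of Dempster's rule have separate sources. Associativity is forced exactly by the causal nets that are not serial. The product itself is forced by impartiality among focal elements, and among impartial rules satisfying one of (R1) - (R4), the uniqueness that Hsia anticipated does hold.

Theorem 3.7 shows that continuity cannot be removed from (R2), even if uniqueness is required for all marginals. We do not know whether the uniform continuity in (R3) can be weakened to continuity on each frame separately, when neither uniqueness nor monotonicity is assumed.

## References

Aczél, J. (1949). Sur les opérations définies pour nombres réels. *Bulletin de la Société Mathématique de France* 76, 59-64.

Benferhat, S. and Kreinovich, V. (2016). Why min-based conditioning. Technical Report UTEP-CS-15-99a, University of Texas at El Paso.

Cox, R. T. (1946). Probability, frequency and reasonable expectation. *American Journal of Physics* 14, 1-13.

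De Baets, B., Tsiporkova, E. and Mesiar, R. (1999). Conditioning in possibility theory with strict order norms. *Fuzzy Sets and Systems* 106, 221-229.

de Cooman, G. (1997). Possibility theory I-III. *International Journal of General Systems* 25, 291-371.

DeGroot, M. H. (1970). *Optimal Statistical Decisions*. McGraw-Hill.

Dubois, D. and Prade, H. (1986). Possibilistic inference under matrix form. In *Fuzzy Logic in Knowledge Engineering*, Verlag TÜV Rheinland, 112-126.

Durante, F., Kolesárová, A., Mesiar, R. and Sempi, C. (2007). Copulas with given values on a horizontal and a vertical section. *Kybernetika* 43, 209-220.

Fonck, P. (1994). Conditional independence in possibility theory. In *Proceedings of UAI-94*, 221-226. arXiv:1302.6806.

Gärdenfors, P. and Makinson, D. (1994). Nonmonotonic inference based on expectations. *Artificial Intelligence* 65, 197-245.

Genest, C., Quesada Molina, J. J., Rodríguez Lallena, J. A. and Sempi, C. (1999). A characterization of quasi-copulas. *Journal of Multivariate Analysis* 69, 193-205.

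Halpern, J. Y. (2001). Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research* 14, 359-389.

Hisdal, E. (1978). Conditional possibilities, independence and noninteraction. *Fuzzy Sets and Systems* 1, 283-297.

Houssineau, J. and Chérief-Abdellatif, B.-E. (2026). From Bayes' rule to Bayes rules: optimal information processing and axiomatic foundations beyond probability. arXiv:2607.08019.

Hsia, Y.-T. (1994). Possibilistic conditioning and propagation. In *Proceedings of UAI-94*. arXiv:1302.6820.

Klement, E. P., Mesiar, R. and Pap, E. (2002). Invariant copulas. *Kybernetika* 38, 275-286.

Lauritzen, S. and Zwiernik, P. (2026). Bayesian networks of density operators. arXiv:2607.27876.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Schweizer, B. and Sklar, A. (1983). *Probabilistic Metric Spaces*. North-Holland.

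Shenoy, P. P. (1992). Using possibility theory in expert systems. *Fuzzy Sets and Systems* 52, 129-142.

Vejnarová, J. (2000). Conditional independence and Markov properties in possibility theory. In *Proceedings of UAI-2000*. arXiv:1301.3900.

Walley, P. and de Cooman, G. (1999). Coherence of rules for defining conditional possibility. *International Journal of Approximate Reasoning* 21, 63-107.

Yager, R. R. (1987). On the Dempster-Shafer framework and new combination rules. *Information Sciences* 41, 93-137.

Zadeh, L. A. (1978). Fuzzy sets as a basis for a theory of possibility. *Fuzzy Sets and Systems* 1, 3-28.
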